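# Size Bounds for Conjunctive Queries on Databases of Bounded Knitted Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Valiant and Valiant [17] showed that, under general functional dependencies, the color number $C(Q)$ of a conjunctive query can underestimate the exponent of the size increase by an arbitrarily large factor. They closed by proposing a parameter, the *knitted complexity* $K$, which measures the cancellation in the information diagram of the query result. This paper asks what that parameter says about size. For join queries with arbitrary functional dependencies, we prove that the exponent is at most $(1+\sqrt{2\ell}+\ell)\,C(Q)$, where $\ell=\ln\frac{K+1}{2}$.

We then consider the largest exponent over all join queries of color number at most $C$ and all databases of knitted complexity at most $K$, for $C,K>1$. We show that it equals the value of a moment problem on an interval, and we find this value in closed form when $K\le (C^2+1)/(C^2-1)$. For fixed $C$ and $K\to\infty$, the value is asymptotic to $\frac2\pi\operatorname{agm}(C,C-1)\ln K$, where $\operatorname{agm}$ is the arithmetic-geometric mean. The upper bounds also hold with projections, provided that $K$ is measured on the part of the diagram inside the output.

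## 1 Introduction

This paper studies how large the result of a conjunctive query can be when the database satisfies arbitrary functional dependencies, but its entropy structure is of limited complexity. We measure the size increase by the exponent $s$ for which $|Q(D)|=\mathrm{rmax}(Q,D)^s$, where $\mathrm{rmax}(Q,D)$ is the size of the largest input relation.

For join queries without dependencies, the worst-case exponent is the fractional edge cover number [4, 12]. Gottlob, Lee and Valiant [10] extended this to projections and simple keys by means of the *color number* $C(Q)$. Valiant and Valiant [17] (see also [11]) took up general dependencies. They gave an upper bound from the Shannon inequalities, and showed that $C(Q)$ is the optimum over information diagrams with no negative entries. Using secret sharing, whose diagrams do have negative entries, they built queries with $C(Q)\le2$ and unbounded exponent.

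Later work clarified the status of both bounds. Optimizing over all entropy functions gives a tight bound [9]. The Shannon relaxation is not tight [3], even for acyclic dependencies if projections are allowed [14]. The color number bound, now also called the normal or coverage bound, is tight for dependencies that form a normal lattice [2] and for simple degree constraints [1, 13]. These positive results restrict the *constraints*. For unrestricted dependencies, the color number was known to bound the exponent when the diagram has no negative entries, and to fail by an unbounded factor in general.

The last definition in [17] suggests a way to interpolate between these two cases. The *knitted complexity* $K$ of a database with respect to a query is the sum of the absolute values of the entries of the diagram, divided by their signed sum. It equals 1 when no entry is negative. To our knowledge, nothing has been proved about it. We ask: **by how much can a database of knitted complexity $K$ exceed the color number bound?** It is not evident that the excess is bounded at all, since $K$ limits neither the number of variables nor the number of atoms.

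We first show that the color number underestimates the exponent by a factor of at most $1+\sqrt{2\ell}+\ell$, where $\ell=\ln\frac{K+1}2$. This factor is 1 at $K=1$ and does not depend on the query. Thus a large gap requires exponentially large cancellation. For queries with projections, here and below, $K$ refers to the part of the diagram inside the output.

Our main result is the sharp form of this trade-off. Let $\sigma(C,K)$ be the supremum of the exponent over join queries of color number at most $C$ and databases of knitted complexity at most $K$. For every fixed $C>1$, we prove that
$$\sigma(C,K)=\Big(\frac2\pi\operatorname{agm}(C,C-1)+o(1)\Big)\ln K\qquad\text{as }K\to\infty .$$
With no restriction on $C$, the worst ratio of exponent to color number is $(2/\pi+o(1))\ln K$. The secret sharing family of [17] is not asymptotically extremal: with $C=2$ it reaches about $0.48\ln K$, whereas the optimum is about $0.93\ln K$.

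The proof rests on an exact description of $\sigma(C,K)$, for all $C,K>1$, as a problem about signed measures on an interval. One direction uses only Shannon inequalities and the other only Reed–Solomon codes. Hence the non-Shannon inequalities, which obstruct tight bounds for an individual query, do not affect this trade-off.

Several of our tools are borrowed. The first bound adapts randomized rounding for set cover. Our extremal queries have the grid shape used in [17], which is credited there to a suggestion of Marx. Bounding a signed moment problem by Hadamard's theorem is familiar from population recovery [6, 15], and the conformal map and saddle point estimate that we use are classical.

Section 2 gives the definitions. Section 3 proves the explicit bound, and exhibits queries of bounded arity whose worst-case instances must have exponential knitted complexity. Section 4 proves the reduction to a moment problem and solves it for small $K$. Section 5 solves it asymptotically.

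## 2 Preliminaries

We fix notation for queries, recall the color number, and then define knitted complexity. All logarithms are natural.

### 2.1 Database Terminology

A *conjunctive query* has the form $Q=R_0(u_0)\leftarrow R_1(u_1)\wedge\dots\wedge R_m(u_m)$, where a relation may appear in several atoms. Its variables $X_1,\dots,X_n$ all occur in the body, and we treat each $u_j$ as a subset of $[n]$. We call $Q$ a *join query* if $u_0=[n]$.

Functional dependencies are declared on the input relations, have nonempty left-hand sides, and are regarded as part of $Q$. Through the atoms they induce dependencies $A\to i$ among the variables, with $A\subseteq[n]$ and $i\in[n]$. Every database $D$ is assumed to satisfy the dependencies and to have $|Q(D)|\ge2$. Its *exponent* is
$$\mathrm{ex}(Q,D)=\frac{\ln|Q(D)|}{\ln \mathrm{rmax}(Q,D)} .$$
Our upper bounds hold whether or not $Q$ has been chased. The queries that we construct repeat no relation, so the chase leaves them unchanged.

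### 2.2 The Color Number

Call $S\subseteq[n]$ *admissible* if $S\cap A\neq\emptyset$ for every dependency $A\to i$ with $i\in S$. A valid coloring in the sense of [10] is a finite multiset of admissible sets, one for each color.

**Definition 2.1.** The *color number* $C(Q)$ is the maximum, over valid colorings, of the number of sets meeting $u_0$ divided by the largest number of sets meeting a single $u_j$ with $j\ge1$.

A *fractional cover* of $Q$ is a list of weights $w_1,\dots,w_m\ge0$ such that
$$\sum_{j\ge 1:\,u_j\cap S\ne\emptyset}w_j\ge1\qquad\text{for every admissible }S\text{ meeting }u_0 .$$
For join queries these are the covers of the co-atomic hypergraph of [2]. Linear programming duality gives the following.

**Fact 2.2.** *$C(Q)$ is the least total weight of a fractional cover.*

We will compare our results with the following construction.

**Theorem (from the proof of Theorem 4.3 of [17]).** *For every even $k$ there is a join query with $k^2/2$ variables and $C(Q)\le2$ that has databases of exponent $k/2$.*

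### 2.3 Information Measures and Knitted Complexity

The *information diagram* of discrete random variables $X_1,\dots,X_n$ has one entry $\iota(S)$ for each nonempty $S\subseteq[n]$. This entry is the mutual information of the variables in $S$, conditioned on all the others. We need only the following description (see [18, Chapter 3]).

**Fact 2.3.** *For all $A,B\subseteq[n]$,*
$$H(X_B\mid X_A)=\sum_{S:\ S\cap B\ne\emptyset,\ S\cap A=\emptyset}\iota(S).\tag{1}$$
*The equations with $B=[n]$ determine the entries, by Möbius inversion.*

In particular, the diagram of several independent groups of variables is the disjoint union of their diagrams. Inversion also gives $|\iota(S)|\le2^{|S|}H(X_{[n]})$.

As in [17], consider a distribution on the assignments satisfying the body of $Q$ whose marginal on $u_0$ is uniform on $Q(D)$. For a join query there is exactly one. Any such distribution has $H(X_{u_0})=\ln|Q(D)|$ and $H(X_{u_j})\le\ln|R_j|$.

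**Definition 2.4.** The *knitted complexity* $K(Q,D)$ is the minimum, over these distributions, of
$$\frac{\sum_{S\cap u_0\ne\emptyset}|\iota(S)|}{\sum_{S\cap u_0\neq\emptyset}\iota(S)} .$$

For join queries this is Definition 6.1 of [17], with the mutual informations there read as the entries of the diagram. (With unconditioned mutual informations the denominator can be negative, as it is for Figure 2 of [17].) The restriction to sets meeting $u_0$ is our convention for projections. Without it, adding many unary atoms on fresh non-output variables would drive the ratio to 1 without changing the exponent.

We always use a minimizing distribution, and write $H=\ln|Q(D)|$ for the denominator. The positive entries meeting $u_0$ then sum to $\frac{K(Q,D)+1}{2}H$. For join queries, $1\le K(Q,D)\le3^n$.

The next lemma says that every diagram is a valid coloring in which colors may have negative multiplicity. It is implicit in the Möbius inversion over closed sets in [2].

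**Lemma 2.5.** *If $S$ is not admissible, then $\iota(S)=0$.*

*Proof.* Take a dependency $A\to i$ with $i\in S$ and $A\cap S=\emptyset$. Whenever $i\in T\subseteq S$, equation (1) gives
$$0=H(X_i\mid X_{[n]\setminus T})=\sum_{T':\ i\in T'\subseteq T}\iota(T').$$
By induction on $|T|$, all these entries vanish. ∎

## 3 Size Bounds

We begin with an explicit bound, which allows the input relations to have different sizes.

**Theorem 3.1.** *Let $Q$ be a conjunctive query with arbitrary functional dependencies, let $D$ be a database, and put $\ell=\ln\frac{K(Q,D)+1}{2}$. For every fractional cover $w$,*
$$|Q(D)|\le\Big(\prod_{j=1}^m|R_j|^{w_j}\Big)^{1+\sqrt{2\ell}+\ell}.$$
*In particular, $\mathrm{ex}(Q,D)\le(1+\sqrt{2\ell}+\ell)\,C(Q)$.*

*Proof.* Let $B=\sum_jw_j\ln|R_j|$ and $\tau>0$. Select each atom $j$ independently with probability $1-e^{-\tau w_j}\le\tau w_j$, and let $A$ be the set of variables in the selected atoms. By subadditivity, $\mathbb E\,H(X_A)\le\tau B$.

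An admissible set meeting $u_0$ is disjoint from $A$ with probability at most $e^{-\tau}$. Apply (1) and Lemma 2.5, and discard the negative entries. This gives $\mathbb E\,H(X_{u_0}\mid X_A)\le e^{\ell-\tau}H$. Therefore
$$H\le\tau B+e^{\ell-\tau}H .$$

Taking $\tau$ large shows that $B>0$. Put $y=H/B$. We may assume $y>1$, and the choice $\tau=y-1$ then gives $y-1-\ln y\le\ell$. The left side is strictly increasing for $y\ge1$. At $y=1+\sqrt{2\ell}+\ell$ it is at least $\ell$, because $1+\sqrt{2\ell}+\ell\le e^{\sqrt{2\ell}}$. Hence $y\le1+\sqrt{2\ell}+\ell$. The last assertion follows from Fact 2.2. ∎

### 3.1 A Linear Gap

Each variable takes at most $\mathrm{rmax}(Q,D)$ values, so the exponent never exceeds $n$. The construction of [17] gives a gap of order $\sqrt n$. Expander codes give a gap of order $n$, and Theorem 3.1 then forces exponential knitted complexity.

**Proposition 3.2.** *There are constants $d$ and $\gamma>0$ such that, for infinitely many $n$, some join query with $n$ variables and arity $2d$ has $C(Q)\le1/\gamma$ and has arbitrarily large databases of exponent at least $n/(4d)$. Every database reaching this exponent has $K(Q,D)=2^{\Theta(n)}$.*

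*Proof.* We use the standard fact (see [16]) that, for suitable $d,\gamma$ and infinitely many $n$, there is a bipartite graph with the following properties. It has $n$ left vertices of degree $d$ and $n/2$ right vertices of degree $2d$. Every nonempty set $S$ of at most $\gamma n$ left vertices has more than $d|S|/2$ neighbors, and hence has a neighbor adjacent to exactly one of its members.

Take the left vertices as variables and the right vertices as atoms, and declare any $2d-1$ attributes of an atom to be a key. An admissible set cannot meet an atom in exactly one variable; in coding terms, it is a stopping set. So a nonempty admissible set has more than $\gamma n$ variables and meets more than $\gamma n/2$ atoms. Giving each atom weight $2/(\gamma n)$ shows that $C(Q)\le1/\gamma$.

Let each relation consist of the tuples in $\mathbb Z_q^{2d}$ with sum zero. Then $|Q(D)|\ge q^{n/2}$ and $\mathrm{rmax}(Q,D)=q^{2d-1}$. The last assertion follows from Theorem 3.1 and $K(Q,D)\le3^n$. ∎

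Each input relation here, taken alone, has knitted complexity at most $3^{2d}$. Thus Theorem 3.1 would be false if $K$ were measured on the individual inputs.

## 4 Knitted Complexity and Moments

For $C,K>1$, let $\sigma(C,K)$ be the supremum of $\mathrm{ex}(Q,D)$ over join queries with $C(Q)\le C$ and databases with $K(Q,D)\le K$. We now express $\sigma$ without reference to queries. Throughout,
$$\theta=1-1/C .$$
We write $\|\mu\|$ for the total variation of a finite signed measure, and $\delta_x$ for the unit mass at $x$.

**Definition 4.1.** A *profile* is a finite signed measure $\mu$ on $[0,\theta]$, of total mass 1, such that
$$W_k(\mu):=\int x^{k-1}(1-x)^2\,d\mu\ge0\qquad\text{for all integers }k\ge1 .$$
Its *value* is $\mathrm{val}(\mu)=1\big/\int(1-x)\,d\mu$.

We have $\sum_kkW_k=1$ and $\sum_kW_k=\int(1-x)\,d\mu$, so the value is finite and positive. The following lemma extracts a measure from a database.

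**Lemma 4.2.** *Let $Q$ be a conjunctive query with $C(Q)\le C$, and let $D$ have $K(Q,D)\le K$ and exponent $s$. There is a signed measure $\mu$ on $[0,\theta]$, of mass 1 and with $\|\mu\|\le K$, whose moments $M_t=\int x^t\,d\mu$ satisfy*
$$M_t\ge M_{t+1}\qquad\text{and}\qquad M_t\ge1-t/s\qquad(t=0,1,\dots).$$
*If $Q$ is a join query, then $\mu$ is a profile of value at least $s$.*

*Proof.* Take a fractional cover $w$ of weight $C(Q)$. Draw atoms $j_1,j_2,\dots$ independently with probabilities $w_j/C(Q)$, and let $A_t=u_{j_1}\cup\dots\cup u_{j_t}$. For an admissible $S$ meeting $u_0$, the probability $x_S$ that one draw misses $S$ is at most $\theta$. Put
$$\mu=\frac1H\sum_S\iota(S)\,\delta_{x_S},$$
where the sum is over these sets. Then $\|\mu\|\le K$, and by (1) and Lemma 2.5,
$$M_t=\mathbb E\,H(X_{u_0}\mid X_{A_t})/H .$$
This sequence starts at 1 and is nonincreasing. It is at least $1-t/s$, because $H(X_{A_t})\le t\ln\mathrm{rmax}(Q,D)$.

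For a join query, $M_t=1-\mathbb E\,H(X_{A_t})/H$. Hence
$$W_k(\mu)=M_{k-1}-2M_k+M_{k+1}=\mathbb E\,I\big(X_{u_{j_k}};X_{u_{j_{k+1}}}\mid X_{A_{k-1}}\big)/H\ge0 .$$
Finally, $\int(1-x)\,d\mu=1-M_1\le1/s$. ∎

For join queries, this passage loses nothing.

**Theorem 4.3.** *For all $C,K>1$,*
$$\sigma(C,K)=\sup\{\mathrm{val}(\mu):\ \mu\text{ is a profile on }[0,\theta],\ \|\mu\|\le K\}.$$
*Moreover, for every $s<\sigma(C,K)$, a single join query with $C(Q)\le C$ has arbitrarily large databases with $K(Q,D)\le K$ and exponent at least $s$.*

*Proof.* Lemma 4.2 gives one inequality. For the other, fix a profile $\mu$ with $\|\mu\|\le K$ and a number $s<\mathrm{val}(\mu)$. Since $K>1$, a small $\varepsilon>0$ satisfies
$$\frac{\|\mu\|+\varepsilon}{1+\varepsilon}<K,\qquad\frac{1+\varepsilon}{\int(1-x)\,d\mu+\varepsilon}>s .\tag{2}$$

We may assume that $\mu$ is supported on $[0,\theta_0]$ for some $\theta_0<\theta$. Indeed, for $\tau<1$, multiply $\mu$ by $(1-x)^2/(1-\tau x)^2$, push it forward under $x\mapsto\tau x$, and normalize its mass to 1. Up to a common positive factor, this multiplies $W_k$ by $\tau^{k-1}$. The result is therefore a profile, and it satisfies (2) when $\tau$ is close to 1.

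*Discretizing the profile.* Let $L$ be a large integer and $J=\lfloor\theta L\rfloor$, so that $J/L>\theta_0$ and $L-J\ge L/C\ge2$. Set $\mu_j=\mu\big([\frac jL,\frac{j+1}L)\big)$ for $0\le j<J$, and set $\mu_J=\varepsilon$. With $(j)_t$ denoting the falling factorial, define
$$f(t)=\sum_{j=0}^J\mu_j\frac{(j)_t}{(L)_t}\qquad(0\le t\le L).$$
Note that $f(t)=0$ for $t>J$. The fraction is the probability that a random $j$-subset of $[L]$ contains $t$ given points. By inclusion–exclusion, for $1\le k\le J+1$,
$$\omega_k:=f(k-1)-2f(k)+f(k+1)=\sum_{j=0}^J\mu_j\frac{(j)_{k-1}(L-j)_2}{(L)_{k+1}} .\tag{3}$$

We claim that every $\omega_k$ is positive when $L$ is large. Fix $\gamma$ with $\theta_0/\theta<\gamma<1$. For large $L$, each $j<J$ with $\mu_j\neq0$ has $j/J\le\gamma$. The coefficient of such a $\mu_j$ in (3), divided by that of $\mu_J$, is
$$\frac{(j)_{k-1}}{(J)_{k-1}}\cdot\frac{(L-j)_2}{(L-J)_2}\le2C^2\gamma^{k-1}.$$
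So $\omega_k>0$ whenever $2C^2\gamma^{k-1}\|\mu\|<\varepsilon$. This leaves a finite set of values of $k$, independent of $L$. For each of them, $\omega_k$ tends to $W_k(\mu)+\varepsilon\theta^{k-1}(1-\theta)^2>0$ as $L\to\infty$. This proves the claim.

Next, $f(0)=1+\varepsilon$, and $f(0)-f(1)$ tends to $\int(1-x)\,d\mu+\varepsilon(1-\theta)$. By (2), we can fix $L$ so that also
$$\frac{\sum_j|\mu_j|}{f(0)}<K,\qquad\frac{f(0)}{f(0)-f(1)}>s .\tag{4}$$
All these inequalities are strict and invariant under scaling. We may therefore perturb the $\mu_j$ to rationals and rescale them, so that the $\omega_k$ are positive integers and (4) still holds. Summing the second differences twice gives
$$f(0)-f(t)=\sum_{k=1}^{J+1}\omega_k\min(t,k).\tag{5}$$

*The code.* Let $q>L$ be prime. For each $k$, choose $\omega_k$ uniformly random polynomials of degree less than $k$ over $\mathbb F_q$, all independently. For $i\in[L]$, let $Y_i$ be the list of their values at $i$. The tuple $(Y_1,\dots,Y_L)$ is uniform on a set $\mathcal C$ of size $q^{f(0)}$. By (5), any $t$ coordinates are uniform on a set of size $q^{f(0)-f(t)}$. In particular, any $J+1$ coordinates determine the rest.

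We have $H(Y_{[L]}\mid Y_A)=f(|A|)\ln q$. By Fact 2.3 and the definition of $f$, the diagram of the $Y_i$ is obtained by spreading $\mu_j\ln q$ evenly over the sets whose complement has size $j$.

*The query.* Take variables $X_{i,c}$ for $i,c\in[L]$, and let $Q$ be the join query with body
$$\bigwedge_{c=1}^LR_c(X_{1,c},\dots,X_{L,c})\ \wedge\ \bigwedge_{i=1}^LT_i(X_{i,1},\dots,X_{i,L}).$$
Declare any $J+1$ attributes of $R_c$ to be a key. A nonempty admissible set contains at least $L-J$ variables of some $R_c$, and so meets at least $L-J$ of the atoms $T_i$. Giving each $T_i$ weight $1/(L-J)$ shows that $C(Q)\le L/(L-J)\le C$.

Let each $R_c$ be $\mathcal C$, and let $T_i$ be the $L$-th Cartesian power of the range of $Y_i$. Then $Q(D)=\mathcal C^L$. Its diagram consists of $L$ disjoint copies of the one above, so $K(Q,D)=\sum_j|\mu_j|/f(0)<K$. By (5),
$$|T_i|=q^{L(f(0)-f(1))}\ge q^{f(0)}=|R_c| .$$
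The exponent is therefore $f(0)/(f(0)-f(1))>s$, for every choice of $q$. ∎

For small $K$, a two-point profile is optimal.

**Corollary 4.4.** *If $C>1$ and $1<K\le\frac{C^2+1}{C^2-1}$, then*
$$\sigma(C,K)=\frac{2C}{2-(K-1)(C-1)} .$$
*This quantity also bounds the exponent of queries with projections when $C(Q)\le C$ and $K(Q,D)\le K$.*

*Proof.* The positive part of the measure in Lemma 4.2 has mass at most $\frac{K+1}2$. Hence $1-1/s\le M_1\le\frac{K+1}2\theta$, which rearranges to the upper bound.

Conversely, let $\mu=\frac{K+1}2\delta_\theta-\frac{K-1}2\delta_0$. Then $W_k(\mu)\ge0$ for $k\ge2$, and $W_1(\mu)=\frac{K+1}{2C^2}-\frac{K-1}2\ge0$ in the stated range. So $\mu$ is a profile of norm $K$, and its value equals the bound. ∎

**Remark 4.5.** Arity three suffices in Theorem 4.3, by a variant of Proposition 3.2 of [17]. For each nonempty subset $A$ of an atom, introduce a variable $Z_A$ holding the tuple $X_A$, with $Z_{\{i\}}=X_i$. Replace the atom by its projections, written as ternary atoms $(Z_A,X_i,Z_{A\cup\{i\}})$. Give these the dependencies $Z_AX_i\leftrightarrow Z_{A\cup\{i\}}$, together with $Z_A\to X_i$ whenever $A\to i$. Each admissible set $S$, along with its entry in the diagram, is relabeled as $\{Z_A:A\cap S\ne\emptyset\}$. The color number, knitted complexity and exponent are unchanged.

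## 5 The Sharp Constant

Define $\kappa(C)=\frac2\pi\operatorname{agm}(C,C-1)$.

**Theorem 5.1.**

(a) *For every $\varepsilon>0$ there is a $K_0$ such that the following holds for all $C>1$ and $K\ge K_0$. If $Q$ is a conjunctive query with arbitrary functional dependencies, $C(Q)\le C$ and $K(Q,D)\le K$, then*
$$\mathrm{ex}(Q,D)\le(1+\varepsilon)\big(\kappa(C)\ln K+1\big).$$

(b) *For every fixed $C>1$, we have $\sigma(C,K)/\ln K\to\kappa(C)$ as $K\to\infty$.*

Part (a) is uniform in $C$, and $C-1\le\operatorname{agm}(C,C-1)\le C$. Applying (b) with large $C$ therefore gives the following.

**Corollary 5.2.** *The supremum of $\mathrm{ex}(Q,D)/C(Q)$, over all conjunctive queries and databases with $K(Q,D)\le K$, is $(2/\pi+o(1))\ln K$ as $K\to\infty$.*

**Remark 5.3.** In each group of $k$ variables in the construction of [17], a set of size $t>k/2$ has an entry proportional to $\pm\binom{t-2}{k/2-1}$, and smaller sets have entry zero. Thus $K=8^{k/2+o(k)}$, and the exponent $k/2$ is asymptotic to $\ln K/\ln8\approx0.48\ln K$. By comparison, $\kappa(2)\approx0.93$.

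### 5.1 A Conformal Map

Both halves of the proof use the classical map of a doubly slit plane onto an annulus. It is the map of the Grötzsch ring, extended by reflection. Let
$$G=\mathbb C\setminus\big([0,\theta]\cup[1/\theta,\infty)\big),\qquad g(z)=(1-\theta z)^{-1/2}(1-\theta/z)^{-1/2},$$
with principal square roots. The function $g$ is holomorphic on $G$ and increases strictly to infinity on $[1,1/\theta)$. Its Laurent coefficients on $\theta<|z|<1/\theta$ satisfy $g_j=g_{-j}>0$. Put
$$\Phi(z)=\frac1{g_0}\int_1^zg(y)\frac{dy}y,\qquad\phi=e^\Phi .$$
The period of $\Phi$ around the unit circle is $2\pi i$, so $\phi$ is single-valued on $G$. For $\theta<|z|<1/\theta$,
$$\phi(z)=z\exp\sum_{j\ge1}c_j(z^j-z^{-j}),\qquad c_j=\frac{g_j}{jg_0}>0 .\tag{6}$$

**Fact 5.4.** *Let $\lambda=\Phi(1/\theta)$. Then $\phi$ maps $G$ conformally onto the annulus $e^{-\lambda}<|w|<e^\lambda$, maps the unit circle onto itself, and extends continuously to each side of the slits. Moreover, $\phi'(1)/\lambda=\kappa(C)$.*

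*Proof.* On $(\theta,1/\theta)$ we have $g(y)/y=\big(y(y-\theta)(1-\theta y)\big)^{-1/2}$. By the Schwarz–Christoffel formula, $\Phi$ maps the upper half-plane onto a rectangle whose corners are the images of $0,\theta,1/\theta,\infty$. The symmetry $g(1/z)=g(z)$ gives $\Phi(\theta)=-\lambda$ and $\Phi(-1)=i\pi$. So the rectangle is $(-\lambda,\lambda)\times(0,\pi)$, and the slits go to its vertical sides. Exponentiating and reflecting in the real axis gives the map onto the annulus. The claim about the unit circle follows from (6).

Now substitute $y=\theta^{-1}\cos^2\alpha+\theta\sin^2\alpha$:
$$g_0\lambda=\frac12\int_\theta^{1/\theta}\frac{dy}{\sqrt{y(y-\theta)(1-\theta y)}}=\int_0^{\pi/2}\frac{d\alpha}{\sqrt{\cos^2\alpha+\theta^2\sin^2\alpha}}=\frac{\pi}{2\operatorname{agm}(1,\theta)} .$$
The last equality is Gauss's formula [5]. Since $\phi'(1)=g(1)/g_0=C/g_0$, we obtain $\phi'(1)/\lambda=\frac2\pi C\operatorname{agm}(1,\theta)=\kappa(C)$. ∎

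### 5.2 The Upper Bound

We show that about $\kappa(C)\ln K$ randomly drawn atoms carry almost all the entropy of the output.

*Proof of Theorem 5.1(a).* Let $s$, $\mu$ and $M_t$ be as in Lemma 4.2, and fix $0<\eta<1/2$. The function
$$P(z)=\int\frac{1-x}{1-xz}\,d\mu(x)$$
is holomorphic off $[1/\theta,\infty)$. For $|z|<1/\theta$ it equals $\sum_{t\ge0}(M_t-M_{t+1})z^t$. These coefficients are nonnegative and sum to 1, so $|P|\le1$ on the unit circle.

On the strip of points $\zeta=\alpha+i\beta$ with $|\alpha|<1$, define
$$z(\zeta)=\phi^{-1}(e^{\lambda\zeta}),\qquad v(\zeta)=\sqrt{\frac{1-\theta z(\zeta)}{1-\theta}} .$$
Then $|z(i\beta)|=1$, $v(0)=1$ and $\operatorname{Re}v>0$.

The map $\tan(\pi\zeta/4)$ takes the strip conformally onto the unit disc. By Harnack's inequality, a holomorphic function on the strip with positive real part and value 1 at the origin has modulus at least $1/\Lambda(\zeta)$, where
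$$\Lambda(\zeta)=\frac{1+|\tan(\pi\zeta/4)|}{1-|\tan(\pi\zeta/4)|}\le\frac{4|\cos(\pi\zeta/4)|^2}{\cos(\pi\alpha/2)}\le\frac{4e^{\pi|\beta|/2}}{1-|\alpha|}.$$
For $x\in[0,\theta]$, let $\xi=\frac{x(1-\theta)}{\theta(1-x)}\in[0,1]$. Then
$$\frac{1-xz(\zeta)}{1-x}=1-\xi+\xi v^2=v\cdot\Big(\frac{1-\xi}v+\xi v\Big).$$
Harnack's bound applies to both factors, so $|P(z(\zeta))|\le K\Lambda(\zeta)^2$.

It follows that $e^{\zeta^2}P(z(\zeta))$ has modulus at most 1 when $\alpha=0$. Throughout $0\le\alpha\le1-\eta$, its modulus is at most
$$16K\eta^{-2}\max_\beta e^{1-\beta^2+\pi|\beta|}\le e^7K\eta^{-2}.$$
Apply Hadamard's three-lines theorem at $\zeta=\eta$. With $r=z(\eta)\in(1,1/\theta)$, it gives
$$\ln P(r)\le\frac\eta{1-\eta}\ln(e^7K\eta^{-2}).\tag{7}$$

We also need a lower bound on $r$. Since $g$ is increasing, $\lambda\eta=\Phi(r)\le g(r)\ln r/g_0$. Moreover,
$$\frac{g(r)}{g(1)}\le\frac1{v(\eta)}\le\Lambda(\eta)\le\frac{1+\eta}{1-\eta}.$$
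By Fact 5.4, therefore,
$$\ln r\ge\frac{\eta}{\kappa(C)}\cdot\frac{1-\eta}{1+\eta}.\tag{8}$$

The coefficients of $P$ are nonnegative, so $M_t=\sum_{i\ge t}(M_i-M_{i+1})\le r^{-t}P(r)$. Take $t=\lceil\ln(P(r)/\eta)/\ln r\rceil$. Then $1-t/s\le M_t\le\eta$, and (7) and (8) give
$$(1-\eta)s\le t\le1+\kappa(C)\frac{1+\eta}{(1-\eta)^2}\Big(\ln K+7+(2+\eta^{-1})\ln\frac1\eta\Big).$$
Choose $\eta$ small in terms of $\varepsilon$, and then $K_0$ large in terms of $\eta$ and $\varepsilon$. Neither choice depends on $C$. ∎

### 5.3 A Matching Construction

We would like the numbers $W_k$ of a profile to be the coefficients of a high power of $\phi$, but these coefficients are not all nonnegative. We rescale the variable so that the negative ones become exponentially small, and then cover them with the peaks of lower powers.

Write $\phi(z)^n=\sum_{k\in\mathbb Z}a_{n,k}z^k$ on $\theta<|z|<1/\theta$. The $a_{n,k}$ are real, and $|a_{n,k}|\le1$ because $|\phi|=1$ on the unit circle. Let
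$$b(r)=r\phi'(r)/\phi(r)=g(r)/g_0 .$$
The following lemma is an instance of the saddle point method for large powers [8, Chapter VIII]. Appendix A gives a proof.

**Lemma 5.5.** *Let $\mathcal I\subset(1,1/\theta)$ be compact, and let $\Delta\ge0$. There are $c>0$ and $n_0\geq 1$ such that*
$$a_{n,k}\,r^k\phi(r)^{-n}\ge c/\sqrt n$$
*whenever $n\ge n_0$, $r\in\mathcal I$ and $|k-nb(r)|\le\Delta$.*

*Proof of Theorem 5.1(b).* In view of (a) and Theorem 4.3, it remains to construct profiles. Fix $0<\vartheta<\theta$ and $\rho>1$ with $\rho\vartheta<\theta$. In this proof, $\phi$, $\lambda$, $a_{n,k}$ and $b(\cdot)$ are formed with $\vartheta$ in place of $\theta$. Constants may depend on $\theta,\vartheta,\rho$, but not on the integer $N$ introduced below. Put
$$p_{n,k}=a_{n,k}\,\rho^k\phi(\rho)^{-n},\qquad b_*=b(\rho).$$
Then
$$\sum_{k\in\mathbb Z}p_{n,k}=1,\qquad\sum_{k\in\mathbb Z}kp_{n,k}=nb_*,\qquad|p_{n,k}|\le\rho^k\phi(\rho)^{-n}.\tag{9}$$

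*The coefficients are moments.* Let $k\ge1$. Since $\phi$ is bounded, we may expand the contour in Cauchy's formula for $a_{n,k}$ onto the two sides of the slit $[1/\vartheta,\infty)$. Writing $\phi_+$ for the boundary value from above, we get
$$a_{n,k}=\frac1\pi\int_{1/\vartheta}^\infty\operatorname{Im}\big(\phi_+(y)^n\big)\,y^{-k-1}\,dy .$$
Substituting $x=\rho/y$ gives $p_{n,k}=\int x^{k-1}d\nu_n$, where $\nu_n$ has density $\operatorname{Im}\big(\phi_+(\rho/x)^n\big)/(\pi\phi(\rho)^n)$ on $[0,\rho\vartheta]$. In particular, $\|\nu_n\|\le e^{\lambda n}$.

*The negative coefficients are small.* Since $\ln\phi(\rho)=\int_1^\rho b(r)\,dr/r$ and $b$ is strictly increasing, we can choose $b_1$ with
$$b(1)<b_1<\frac{\ln\phi(\rho)}{\ln\rho}<b_* .$$
Define $\varepsilon>0$ by $2\varepsilon=\ln\phi(\rho)-b_1\ln\rho$. Choose $b_2>b_*$ with $\big(\theta/(\rho\vartheta)\big)^{b_2-1}\ge e^{\lambda+2\varepsilon}$. Take $c,n_0$ from Lemma 5.5, applied with $\mathcal I=b^{-1}([b_1,b_2])\subset(1,1/\vartheta)$ and $\Delta=b_*$. For $n\ge n_0$ and $k\ge1$ there are three cases.

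- If $k\le b_1n$, then $|p_{n,k}|\le e^{-2\varepsilon n}$ by (9).
- If $b_1n<k<b_2n$, then $p_{n,k}>0$ by Lemma 5.5, with $b(r)=k/n$.
- If $k\ge b_2n$, then $|p_{n,k}|\le e^{\lambda n}(\rho\vartheta)^{k-1}\le e^{-2\varepsilon n}\theta^{k-1}$.

*Making all moments nonnegative.* For $N\ge n_0$ and a constant $B$, let
$$\nu=\sum_{n=n_0}^Ne^{\varepsilon n}\nu_n+B\delta_\theta,\qquad V_k=\int x^{k-1}d\nu=\sum_{n=n_0}^Ne^{\varepsilon n}p_{n,k}+B\theta^{k-1}.$$
Let $E=\sum_{n\ge0}e^{-\varepsilon n}$. By the three cases, the negative terms of $V_k$ have total size at most $E\theta^{k-1}$ if $k>b_1N$. They have total size at most $E\theta^{k-1}+E$ otherwise.

Choose $k_0$ so that every $n\ge k_0/b_*$ satisfies $n\ge n_0$ and $ce^{\varepsilon n}/\sqrt n\ge E$. Suppose $k_0\le k\le b_1N$. The index $n=\lceil k/b_*\rceil$ then lies in $[n_0,N]$, and by Lemma 5.5 with $r=\rho$, its term in $V_k$ is at least $E$. So $V_k\ge0$ for all $k\ge k_0$, provided that $B\ge E$. The choice $B=E(1+\theta^{-k_0})$ also handles $k<k_0$. Thus $V_k\ge0$ for all $k\ge1$ and all $N$.

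*Value and norm.* Let $U=\sum_{n=n_0}^Ne^{\varepsilon n}$. By (9), $\sum_{k\le0}(1+|k|)|p_{n,k}|=O(e^{-2\varepsilon n})$. Hence
$$\sum_{k\ge1}V_k=U+O(1),\qquad Z:=\sum_{k\ge1}kV_k=b_*\sum_{n=n_0}^Nne^{\varepsilon n}+O(1)=U\big(b_*N+O(1)\big).$$
Note that $Z=\int(1-x)^{-2}d\nu$. So $d\mu=Z^{-1}(1-x)^{-2}d\nu$ has mass 1 and $W_k(\mu)=V_k/Z\ge0$. It is a profile on $[0,\theta]$, and for large $N$,
$$\mathrm{val}(\mu)=\frac{Z}{\sum_kV_k}=b_*N+O(1),\qquad\|\mu\|\le\frac{C^2(Ue^{\lambda N}+B)}{Z}\le e^{\lambda N}.$$

Take $N=\lfloor\ln K/\lambda\rfloor$. By Theorem 4.3 and Fact 5.4,
$$\liminf_{K\to\infty}\frac{\sigma(C,K)}{\ln K}\ge\frac{b_*}\lambda\ge\frac{\phi'(1)}\lambda=\kappa\Big(\frac1{1-\vartheta}\Big).$$
Letting $\vartheta\to\theta$ completes the proof. ∎

## 6 Conclusions

Knitted complexity does the job for which it was proposed: it limits how far a database can move from the color number bound, under any set of functional dependencies. The loss is logarithmic, and we have found its leading constant. Since $K(Q,D)$ depends on the result of the query, these bounds describe the structure of large results. They do not by themselves estimate sizes from input statistics.

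We see two directions for further work. The first is to compute $\sigma(C,K)$ beyond the range of Corollary 4.4, or at least to find the second term of its asymptotic expansion. The second is to replace functional dependencies by general degree constraints. A dependency forces entries of the diagram to vanish, by Lemma 2.5, whereas a small positive conditional entropy may conceal large entries that cancel. We do not know whether any function of $K$ alone bounds the gap in that setting.

## A Proof of Lemma 5.5

The usual statements assume nonnegative coefficients. We therefore repeat the Fourier proof of the local limit theorem [7, Chapter XV] in our setting.

By (6), $\phi(re^{i\alpha})/\phi(r)=e^{\psi_r(\alpha)}$, where
$$\psi_r(\alpha)=i\alpha+\sum_{j\ge1}c_j\big(r^j(e^{ij\alpha}-1)-r^{-j}(e^{-ij\alpha}-1)\big).$$
Since every $c_j$ is positive and $\min\mathcal I>1$, there is a $c'>0$ such that
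$$\operatorname{Re}\psi_r(\alpha)=-\sum_{j\ge1}c_j(r^j-r^{-j})(1-\cos j\alpha)\le-c'\alpha^2$$
for all $r\in\mathcal I$ and $|\alpha|\le\pi$. Also, uniformly for $r\in\mathcal I$,
$$\psi_r(\alpha)=ib(r)\alpha-\tfrac12h(r)\alpha^2+O(|\alpha|^3),\qquad h(r)=\sum_{j\ge1}j^2c_j(r^j-r^{-j}).$$
The function $h$ is positive and continuous on $\mathcal I$. Cauchy's formula on $|z|=r$, with $\alpha=\beta/\sqrt n$, gives
$$\sqrt n\,a_{n,k}\,r^k\phi(r)^{-n}=\frac1{2\pi}\int_{-\pi\sqrt n}^{\pi\sqrt n}\exp\Big(n\psi_r\Big(\frac\beta{\sqrt n}\Big)-\frac{ik\beta}{\sqrt n}\Big)\,d\beta .$$

The integrand has modulus at most $e^{-c'\beta^2}$. As $n\to\infty$ it tends to $e^{-h(r)\beta^2/2}$, uniformly for bounded $\beta$, for $r\in\mathcal I$, and for $|k-nb(r)|\le\Delta$. The right side therefore tends uniformly to $(2\pi h(r))^{-1/2}$, which is bounded away from zero on $\mathcal I$. ∎
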